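# Attainment in a non-convex torsion problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a bounded domain in $\mathbf R^n$, $n\ge2$, and let $1<p<\infty$. Let $H$ be continuous, positively homogeneous of degree one and positive off the origin, with Wulff shape $W$. We ask when $\int_\Omega[(1/p)H(Du)^p-u]\,dx$ has a minimizer among the Sobolev functions which are continuous on $\overline\Omega$ and vanish on $\partial\Omega$. We assume that the set of directions in which $H$ touches its convex envelope contains no rectifiable arc. This holds for the $l_q$ quasi-norms with $0<q<1$, and for a typical $H$ in the sense of Baire. We prove that, if the complement of $\Omega$ is connected, a minimizer exists exactly when $\Omega$ is a homothetic copy of $-W$. If $W$ is not a triangle, we also determine all domains with finitely many holes which admit a minimizer. They correspond to the tilings of $-W$ by homothetic copies of $W$. In particular, one hole requires $W$ to be centrally symmetric, and two or more require it to be a parallelotope.

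## 1. Introduction

This paper is concerned with the existence of minimizers of
$$I_p(u)=\int_\Omega\Big[\frac1pH(Du(x))^p-u(x)\Big]dx \tag{1.1}$$
in the space $X_p$ of those $u\in W^{1,p}_0(\Omega)\cap C(\overline\Omega)$ which vanish on $\partial\Omega$. Here $n\ge2$, $1<p<\infty$, and $\Omega\subset\mathbf R^n$ is bounded, open and connected. The function $H$ is continuous, positively homogeneous of degree one and positive off the origin, but not convex.

Ishii and Loreti [15] studied (1.1), with a positive weight in front of $u$, as $p\to\infty$. They found a criterion for attainment in the limit problem, which is to maximize $\int_\Omega u\,dx$ subject to $H(Du)\le1$. For finite $p$ they work with quasi-minimizers. We ask on which domains true minimizers exist.

Let $\widehat H$ be the convex envelope of $H$, and put
$$L(x)=\max\{x\cdot\xi\mid H(\xi)\le1\},\qquad W=\{L<1\}.$$
The set $W$ is the Wulff shape of $H$. Our hypothesis is:

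**(A)** The set $\Sigma=\{\theta\in S^{n-1}\mid H(\theta)=\widehat H(\theta)\}$ contains no non-constant Lipschitz curve.

It holds whenever $\Sigma$ is finite, and it holds for a typical $H$ (Example 1). The model case is
$$H(\xi)=(|\xi_1|^q+\dots+|\xi_n|^q)^{1/q},\qquad 0<q<1, \tag{1.2}$$
where $W$ is a cube.

Theorem 2.2 below states that, under (A), a minimizer can exist only if $\Omega$ is a homothetic copy of $-W$ whose holes, if any, are points or homothetic copies of $\overline W$. No regularity of $\partial\Omega$ is assumed. Theorem 2.3 gives a necessary and sufficient condition when there are finitely many holes and $W$ is not a triangle.

For (1.2) the answer is the following. The only domains without holes which admit a minimizer are the cubes with sides parallel to the axes. The domains with $m$ holes which admit one correspond to the tilings of a cube by $m$ cubes. In the plane, therefore, the number of holes can be any integer $m\ge0$ except $2$, $3$ and $5$. The limit problem is far less rigid: by [15, Corollary 2.3], it has a maximizer on every box with sides parallel to the axes.

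The closest earlier results that we know come from two-phase optimal design. Murat and Tartar [17] observed that the existence of a sufficiently regular unrelaxed optimum forces a simply connected domain to be a ball. The regularity assumption on the optimum was removed, for smooth domains with connected boundary, by Casado-Díaz [4] and, for the $p$-Laplacian, by Casado-Díaz, Conca and Vásquez-Varas [5]. We take from these works the idea that attainment overdetermines the relaxed equation. There the integrand is radial, it is the modulus of $Du$ which must avoid a gap, and the stress has Sobolev regularity. In (1.1) the restriction falls on the direction of $Du$, and $\widehat H$ need be neither differentiable nor strictly convex in any sense. Neither $Du$ nor the stress is known to have a derivative.

For the same reason the anisotropic Serrin theorems of [7, 20, 12], which concern smooth elliptic anisotropies, do not apply. For existence results on other non-convex integrals with a linear term, see [6, 8]. For restrictions on the boundary normals in non-convex eikonal problems, see [3].

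This paper is organized as follows. Section 2 contains the statements, the construction of minimizers and some examples. In Section 3 we prove a chain rule for $Du$ along the stress field, and deduce from (A) that the gradient of $\widehat H(Du)^p$ is parallel to $Du$. Section 4 classifies families of parallel level sets with constant mean curvature for an arbitrary $\widehat H$. Sections 5 and 6 prove the two theorems. The Appendix contains an elementary lemma on tilings.

## 2. Domains on which the infimum is attained

We write $p'=p/(p-1)$ and $F=\widehat H^p/p$, and extend functions in $X_p$ by zero. We have $\sigma\cdot\xi\le L(\sigma)\widehat H(\xi)$, and
$$\sigma\in\partial F(\xi)\iff L(\sigma)=\widehat H(\xi)^{p-1}\ \text{ and }\ \sigma\cdot\xi=\widehat H(\xi)^p. \tag{2.1}$$
The sets $a+rW$ and $a-rW$, with $r>0$, are called *positive* and *negative balls*. A *hole* is a bounded component of $\mathbf R^n\setminus\Omega$. Disjoint open sets *tile* an open set if they lie in it and their closures cover it.

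Fix a sign, a point $a$ and a constant $c$, and put $r=L(\pm(x-a))$. The radial solutions are the functions $\psi(r)$ with
$$\pm\psi'(r)>0,\qquad |\psi'(r)|^{p-1}=\pm\frac{c-r^n}{n\,r^{n-1}}. \tag{2.2}$$
Indeed, the field
$$\sigma_0=\frac{c-r^n}{n\,r^n}\,(x-a) \tag{2.3}$$
belongs to $\partial F(D[\psi(r)])$ and satisfies $-\operatorname{div}\sigma_0=1$ for $x\neq a$, and also across $a$ if $c=0$. Moreover $H=\widehat H$ at $D[\psi(r)]$ almost everywhere, because $H(DL)=\widehat H(DL)=1$ a.e. by [15, (2.9)].

**LEMMA 2.1.** (a) *A function $u\in X_p$ minimizes $I_p$ if and only if $H(Du)=\widehat H(Du)$ a.e. and there is $\sigma\in L^{p'}(\Omega)^n$ such that*
$$\sigma\in\partial F(Du)\ \text{ a.e.},\qquad-\operatorname{div}\sigma=1\ \text{ in }\Omega. \tag{2.4}$$
(b) *A minimizer is positive in $\Omega$ and has no local minimum there.*

(c) *A minimizer is locally Hölder continuous with some exponent $\gamma\in(0,1)$, and $\int_{B(x,r)}|Du|^p\le Cr^{n-(1-\gamma)p}$ for small $r$, locally uniformly in $x\in\Omega$.*

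*Proof.* The convex envelope of $H^p/p$ is $F$. By the relaxation theorem [9, Chapter 9], $\inf I_p$ equals the minimum of $\int_\Omega[F(Du)-u]\,dx$ on $W_0^{1,p}(\Omega)$. Condition (2.4) characterizes the minimizers of this convex functional, which gives (a). Assertion (c) is De Giorgi's theorem for minimizers together with the Caccioppoli inequality [14, Chapters 6 and 7].

Testing (2.4) with $\min(u,0)$ gives $u\ge0$. Suppose $u\ge t$ on a small negative ball $B$ centred at $x_0$. Let $k$ be $2^{-1/(p-1)}$ times the radial solution with $c=0$ which vanishes on $\partial B$. Its field is $\sigma_0/2$, so by monotonicity of $\partial F$,
$$0\le\int_B(\tfrac12\sigma_0-\sigma)\cdot D(t+k-u)_+=-\tfrac12\int_B(t+k-u)_+ .$$
Hence $u(x_0)\ge t+k(x_0)>t$, which proves (b). $\square$

Our main results are the following two theorems.

**THEOREM 2.2.** *Assume* (A). *If $I_p$ has a minimizer in $X_p$, then the unbounded component of $\mathbf R^n\setminus\Omega$ is the complement of a negative ball, and every hole is a point or the closure of a positive ball. If $\mathbf R^n\setminus\Omega$ is connected, a minimizer exists if and only if $\Omega$ is a negative ball.*

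Put $\omega(r,s)=\big(|s^n-r^n|/(ns^{n-1})\big)^{1/(p-1)}$.

**THEOREM 2.3.** *Assume* (A), *that $W$ is not a triangle in $\mathbf R^2$, and that $\Omega$ has exactly $m$ holes, $1\le m<\infty$. Then $I_p$ has a minimizer in $X_p$ if and only if*
$$\Omega=(a-RW)\setminus\bigcup_{i=1}^m(a_i+\rho_i\overline W),$$
*where, for some $0<r<R$ and $0\le\rho_i<r_i$, the balls $a_i+r_iW$ tile $a-rW$ and*
$$\int_{\rho_i}^{r_i}\omega(r_i,s)\,ds=\int_r^R\omega(r,s)\,ds\qquad(i=1,\dots,m). \tag{2.5}$$

**COROLLARY 2.4.** *Assume* (A) *and that $W$ is not a triangle. A domain with exactly $m$ holes, $1\le m<\infty$, admitting a minimizer exists if and only if $-W$ can be tiled by $m$ positive balls. For $m=1$ this means that $W$ has a centre of symmetry. For $m\ge2$ it forces $W$ to be a parallelotope. If $\widehat H$ is even, the domains with one hole which admit a minimizer are the annuli $\{\rho<L(x-a)<R\}$ with $\rho>0$, and also with $\rho=0$ when $p>n$.*

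*Proof.* Given a tiling, (2.5) can be solved for the $\rho_i$ when $R$ is close to $r$. If $m\geq 2$ positive balls tile $-W$, then $m^2$ positive balls tile $W$, and Lemma A of the Appendix applies. If $\widehat H$ is even and $m=1$, then $a_1=a$ and $r_1=r$. Given $\rho<R$, we solve (2.5) for $r$ by continuity. For $\rho=0$ the left side is finite exactly when $p>n$. $\square$

*Proof of sufficiency in Theorems 2.2 and 2.3.* On a negative ball, take the radial solution with $c=0$ which vanishes on the boundary, and apply Lemma 2.1(a).

In Theorem 2.3, use the negative radial solution with $c=r^n$ outside $a-rW$, and the positive one with $c=r_i^n$ in the $i$-th tile, all vanishing on $\partial\Omega$. By (2.5) they join to a continuous function $u$. The fields (2.3) vanish on the interfaces, so they join to a locally Lipschitz field satisfying (2.4). Finally, $r^{n-1}|\psi'|^{p-1}$ is bounded and $\psi'$ is integrable on each piece. Hence $u\in X_p$ and $\sigma\in L^{p'}$, even if some $\rho_i=0$. $\square$

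We close the section with three examples concerning the hypotheses.

*Example 1: (A) is typical.* Identify $H$ with a positive element of $C(S^{n-1})$. Since $\widehat H$ depends continuously on $H$, the condition that $\Sigma$ have one-dimensional Hausdorff content less than $1/j$ is open.

It is also dense. Put $K=\{H\le1\}$ and take a polytope containing $K$ in its interior, with vertices in $(1+\delta)K$. Let $G$ be its gauge and $\Theta$ the set of directions of its vertices. For large $k$, the function $\min\{H,G+k\operatorname{dist}(\cdot,\Theta)\}$ on $S^{n-1}$ lies between $H/(1+2\delta)$ and $H$, and its contact set is $\Theta$. Thus (A) holds on a dense $G_\delta$ set.

*Example 2: non-convexity alone is not enough.* Let $n\ge3$ and $H(\xi)^p=H_1(\xi')^p+|\xi_n|^p$, where $H_1$ is non-convex on $\mathbf R^{n-1}$, and let $L_1$ be associated with $H_1$. For $\lambda,\mu>0$ with $(n-1)\lambda+\mu=1$, put
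$$u=1-\big(\lambda^{p'-1}L_1(-x')^{p'}+\mu^{p'-1}|x_n|^{p'}\big)/p',\qquad\sigma=-(\lambda x',\mu x_n).$$
By Lemma 2.1(a), $u$ is a minimizer on $\{u>0\}$. This convex domain is not a negative ball unless $\lambda=\mu$.

*Example 3: the triangle is a true exception.* Let $W$ be a triangle. The midpoints of the sides of $-rW$ divide it into three negative balls and one positive ball, all of radius $r/2$. Use the radial solutions with $c=0$ in the three corners, and with $c=r^2/2$ in the middle triangle and outside $-rW$. On every interface $|\psi'|^{p-1}=r/4$ from both sides, and the solutions increase in the same direction $\nu$. Hence the normal components $|\psi'|^{p-1}\widehat H(\nu)$ of the fields agree. Give all pieces the same small positive value on the interfaces. We obtain a minimizer on a domain with one hole, although $W$ has no centre of symmetry.

## 3. A chain rule along the stress field

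In Sections 3, 5 and 6, $u$ is a minimizer, $\sigma$ is as in (2.4), and
$$h=\widehat H(Du),\qquad e=h^p/p,\qquad g=h^{p/2}.$$
Write $f^y(x)=f(x+y)$ and set
$$R_y=e^y-e-\sigma\cdot(Du^y-Du),\qquad \widetilde R_y=e-e^y-\sigma^y\cdot(Du-Du^y).$$
By (2.1), $R_y\ge (h^y)^p/p+h^p/p'-h^{p-1}h^y$, and symmetrically for $\widetilde R_y$. The refined Young inequality gives
$$R_y,\ \widetilde R_y\ \ge\ \min(1/p,1/p')\,(g^y-g)^2. \tag{3.1}$$

We use difference quotients with a cut-off that is a function of $u$. By homogeneity, this choice produces no term involving the regularity of $\widehat H$.

**LEMMA 3.1.** *We have $h\in L^{p+2}_{\rm loc}(\Omega)$ and $g\in W^{1,2}_{\rm loc}(\Omega)$. For each compact $Q\subset\Omega$ we have $\int_QR_y\le C|y|^2$ for small $y$.*

*Proof.* Let $\eta$ be Lipschitz, nondecreasing, zero on $(-\infty,\delta]$ and one on $[2\delta,\infty)$, where $3\delta=\min_Qu$. Put $\Psi(t)=\int_0^t\eta^2$. For small $y$, the function $\Psi(u^y)-\Psi(u)$ has compact support in $\Omega\cap(\Omega-y)$, where $\sigma^y-\sigma$ is divergence free. By (2.1),
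$$(\sigma^y-\sigma)\cdot Du^y=R_y+\frac{(g^y)^2-g^2}{p'},\qquad(\sigma-\sigma^y)\cdot Du=\widetilde R_y-\frac{(g^y)^2-g^2}{p'}.$$
Therefore
$$\int\big[\eta(u^y)^2R_y+\eta(u)^2\widetilde R_y\big]=-\frac1{p'}\int\big(\eta(u^y)^2-\eta(u)^2\big)\big((g^y)^2-g^2\big).$$
Factor both differences of squares, and absorb the term $(\eta(u^y)+\eta(u))^2(g^y-g)^2$ by (3.1). For some compact $Q'\subset\Omega$ we obtain
$$\int_QR_y\le C\int_{Q'}|u^y-u|^2\big(h^p+(h^y)^p\big). \tag{3.2}$$

Suppose that $h\in L^q_{\rm loc}$ with $q=p+2\theta$ and $0\le\theta\le1$; this is true for $\theta=0$. We have $|u^y-u|^2\le C|y|^{2\gamma(1-\theta)}|u^y-u|^{2\theta}$. By Hölder's inequality, the right side of (3.2) is at most $C|y|^{2s}$, where $s=\gamma+\theta(1-\gamma)$.

Let $g_\varepsilon$ be a mollification of $g$. Then $\|g-g_\varepsilon\|_{L^2(Q)}^2\le C\varepsilon^{2s}$ by (3.1), while $g_\varepsilon\le C_0\varepsilon^{-(1-\gamma)p/2}$ on $Q$ by Lemma 2.1(c). For large $\lambda$, choose $\varepsilon$ so that this last bound equals $\lambda^{p/2}/2$. Chebyshev's inequality gives
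$$|Q\cap\{h>\lambda\}|\le C\lambda^{-p-2s/(1-\gamma)}=C\lambda^{-q-2\gamma/(1-\gamma)}.$$
Thus $h\in L^{q+\gamma}_{\rm loc}$. After finitely many steps we may take $\theta=1$, hence $s=1$, and all the assertions follow. $\square$

In particular $De=(2/p)g\,Dg$ belongs to $L^{(p+2)'}_{\rm loc}(\Omega)$. The next result is a renormalization property in the sense of DiPerna and Lions [11]. The commutator is controlled by the remainder $R_y$, with no regularity of $\sigma$.

**PROPOSITION 3.2.** *For every $\Phi\in C^1_c(\mathbf R^n)$,*
$$\operatorname{div}\big(\Phi(Du)\sigma\big)=D\Phi(Du)\cdot De-\Phi(Du)\quad\text{in }\Omega. \tag{3.3}$$

*Proof.* For a standard mollifier $\varrho_\varepsilon$, let $f_\varepsilon=\int f^y\varrho_\varepsilon(y)\,dy$. Multiply the definition of $R_y$ by $-D\varrho_\varepsilon(y)$ and integrate in $y$. The terms independent of $y$ disappear, and we get
$$D^2u_\varepsilon\,\sigma=De_\varepsilon+\int R_y\,D\varrho_\varepsilon(y)\,dy.$$
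By Lemma 3.1 the last term is $O(\varepsilon)$ in $L^1_{\rm loc}$. Hence $D^2u_\varepsilon\,\sigma\to De$ in $L^1_{\rm loc}$. Now let $\varepsilon\to0$ in
$$\operatorname{div}(\Phi(Du_\varepsilon)\sigma)=D\Phi(Du_\varepsilon)\cdot D^2u_\varepsilon\,\sigma-\Phi(Du_\varepsilon).\qquad\square$$

We recall Smirnov's theorem [19] (see also [18]). Let $T$ be a finite $\mathbf R^n$-valued measure on $\mathbf R^n$ whose divergence is a finite measure. Then $T$ is an integral of tangent measures of Lipschitz curves, and $|T|$ is the corresponding integral of their length measures. Consequently $T=0$ if its support contains no non-constant Lipschitz curve.

**PROPOSITION 3.3.** *Under* (A) *there is a measurable function $\lambda$ such that $De=\lambda Du$ a.e. in $\Omega$.*

*Proof.* Since $e=0$ on $\{Du=0\}$, we have $De=0$ a.e. there. Elsewhere $\Theta:=Du/|Du|\in\Sigma$ a.e., by Lemma 2.1(a). Take $\zeta\in C_c^\infty(\Omega)$ and $\chi\in C^1_c(\mathbf R^n\setminus\{0\})$, and put
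$$Y=\zeta\,\chi(Du)\,|Du|^{-1}\big(De-(\Theta\cdot De)\Theta\big).$$
Let $T$ be the image of the measure $Y\,dx$ under $\Theta$. Apply (3.3) to $\Phi(\xi)=f(\xi/|\xi|)\chi(\xi)$, with $f\in C^1(\mathbf R^n)$, and test with $\zeta$. This gives
$$\int Df\cdot dT=\int f(\Theta)\big[\chi(Du)(\zeta-\sigma\cdot D\zeta)-\zeta\,D\chi(Du)\cdot De\big]dx.$$
So $\operatorname{div}T$ is a finite measure. As $T$ is supported in $\Sigma$, it vanishes, and in particular $\int Y\,dx=0$. Since $\zeta$ and $\chi$ are arbitrary, $De=(\Theta\cdot De)\Theta$ a.e. on $\{Du\ne0\}$. $\square$

## 4. Parallel level sets with constant mean curvature

This section is independent of (A). The argument is a version of the Heintze–Karcher method of Montiel and Ros [16], with the Jacobian estimate done on contact sets as in the ABP method [2]. Smooth approximation of the anisotropy is also used in the crystalline Alexandrov-type theorem of [10]. Here we are helped by having a whole family of parallel surfaces.

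**PROPOSITION 4.1.** *Let $w:\mathbf R^n\to[r_1,r_2]$, $r_1<r_2$, be Lipschitz and onto, and equal to $r_2$ outside a bounded set. Assume that $\{w<r\}$ is connected for $r_1<r<r_2$. Suppose that, in $Z=\{r_1<w<r_2\}$, a vector field $z$ satisfies*
$$\widehat H(Dw)=L(z)=z\cdot Dw=1\ \text{ a.e.},\qquad\operatorname{div}z=\kappa(w),$$
*where $\kappa\in L^1_{\rm loc}(r_1,r_2)$ and $\kappa(w)\in L^1_{\rm loc}(Z)$. Then, after adding a constant to $w$, we have $r_1\ge0$, $\kappa(r)=(n-1)/r$, and there is a point $a$ such that $\{w<r\}=a+rW$ for $r_1<r<r_2$.*

*Proof. Step 1: the volume.* Note that $\widehat H(Dw)\le1$ a.e. in $\mathbf R^n$, that is, $w(y)-w(x)\le L(y-x)$. By the coarea formula, $V(r)=|\{w<r\}|$ is absolutely continuous on $(r_1,r_2)$, and $P=V'>0$ a.e.

Let $0\le\psi\in C_c^\infty(r_1,r_2)$. Testing the equation with $\psi(w)$ gives $P'=\kappa P$. Next, $z\cdot D[w(tx)]\le t$ for $t>0$, with equality at $t=1$. Multiplying by $\psi(w)$ and integrating by parts, we see that
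$$t\mapsto-\int w(tx)\,(\psi'+\kappa\psi)(w(x))\,dx-t\int\psi(w)\,dx$$
has a maximum at $t=1$. We differentiate and use the identity $\int f(w)\,x\cdot Dw\,dx=n\int fV\,dr$. The result is $n\int(\psi'+\kappa\psi)V+\int\psi P=0$, that is, $(n-1)P=n\kappa V$. Together with $P'=\kappa P$ this yields $(V^{1/n})''=0$.

After adding a constant to $w$, we thus have $r_1\ge0$, $V(r)=Ar^n$ with $A>0$, and $\kappa=(n-1)/r$.

*Step 2: extension inwards.* Put
$$d(x)=\max\{r_2-L(y-x)\mid w(y)=r_2\}.$$
Then $d\le w$, $d(y)-d(x)\le L(y-x)$, and $d=r_2$ exactly where $w=r_2$. In $Z$ we have $z\cdot D(w-d)\ge0$ and $\operatorname{div}(w^{1-n}z)=0$. Hence, for every Lipschitz $\psi\ge0$ with compact support in $(r_1,r_2)$,
$$\int\psi'(w)\,w^{1-n}(w-d)\,dx\le0.$$
Let $\psi$ rise linearly from $0$ to $1$ on a fixed interval, and return linearly to $0$ on $[r_2-2\varepsilon,r_2-\varepsilon]$. Since $w-d\to0$ uniformly as $w\to r_2$, we conclude that $d=w$ in $Z$. Thus $w=\max(d,r_1)$.

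*Step 3: smooth approximation.* Let $G=\widehat H^2/2$, $U=w^2/2$ and $\tau=wz$. Then $\tau\in\partial G(DU)$ and $\operatorname{div}\tau=n$ in $Z$. So $U$ minimizes $\int_Z[G(D\widetilde U)+n\widetilde U]$ over $\widetilde U\in U+W^{1,2}_0(Z)$.

It is the only minimizer. For any minimizer $\widetilde U$ we have $\tau\in\partial G(D\widetilde U)$, so $\tau\cdot D\widetilde U=L(\tau)^2=\tau\cdot DU$. Testing $\operatorname{div}\tau=n$ with $|\widetilde U-U|$ gives $\widetilde U=U$.

Choose smooth $G_\varepsilon$ with $\varepsilon I\le D^2G_\varepsilon\le C_\varepsilon I$ and $|G_\varepsilon(\xi)-G(\xi)|\le C\varepsilon(1+|\xi|^2)$. For instance, mollify the Moreau envelope of $G$ and add $\varepsilon|\xi|^2/2$. The corresponding minimizers $U_\varepsilon$ are smooth in $Z$ and solve $\operatorname{div}DG_\varepsilon(DU_\varepsilon)=n$. They are bounded in $W^{1,2}$ and locally equi-Hölder, since De Giorgi's estimates depend only on the growth of the integrand [14]. By lower semicontinuity and uniqueness, $U_\varepsilon\to U$ locally uniformly in $Z$. The conjugates $G^*_\varepsilon$ converge locally uniformly to $L^2/2$.

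*Step 4: a volume estimate.* Fix $0<\theta<1$ and compact intervals $J\subset\operatorname{int}J'$, $J'\subset(r_1,r_2)$. Define the compact sets $X=\{d\in(1-\theta)J\}$ and
$$Y=\{y\mid w(y)\in J,\text{ and }d(x)=(1-\theta)w(y),\ L(y-x)=\theta w(y)\text{ for some }x\}.$$
We claim that
$$|X|\le(1-\theta)^n|Y|. \tag{4.1}$$

Let $x\in X$ and $s=d(x)$. For $y\in\{w\in J'\}$ and $r=w(y)$, we have
$$U(y)-\frac{L(y-x)^2}{2\theta}\le\frac{r^2}2-\frac{(r-s)_+^2}{2\theta}.$$
The right side has its only maximum at $r=s/(1-\theta)\in J$. The left side attains this value on the segment from $x$ to a point realizing $d(x)$, because $d(y)=s+L(y-x)$ along that segment. Hence all maximum points of the left side lie in $Y$.

Let $N\subset\{w\in\operatorname{int}J'\}$ be an open neighbourhood of $Y$. For small $\varepsilon$ and all $x\in X$, the function $U_\varepsilon(y)-\theta G_\varepsilon^*((y-x)/\theta)$ attains its maximum over $\{w\in J'\}$ at some $y\in N$. At this point
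$$x=T(y):=y-\theta DG_\varepsilon(DU_\varepsilon(y)),\qquad\theta D^2U_\varepsilon\le[D^2G_\varepsilon(DU_\varepsilon)]^{-1}.$$
Thus $DT(y)$ has real non-negative eigenvalues with sum $n(1-\theta)$, and $0\le\det DT(y)\le(1-\theta)^n$. The area formula gives $|X|\le(1-\theta)^n|N|$, and (4.1) follows.

*Step 5: equality.* Since $Y\subset\{w\in J\}$, (4.1) shows that the image of Lebesgue measure under $d$ is at most $nAs^{n-1}ds$ on $(0,r_2)$.

The set $\{d\le0\}$ is null. Otherwise, integrating along parallel lines and using that $d$ is Lipschitz, we would get $|\{0<d<s\}|\ge cs$ for small $s$, which is impossible as $n\ge2$.

Now $|\{d<r_2\}|=Ar_2^n$, so equality holds throughout. Thus $|\{d<s\}|=As^n$ for $0<s\le r_2$, and $Y$ has full measure in $\{w\in J\}$. Being closed, $Y$ contains $\{w\in\operatorname{int}J\}$. Letting $\theta\to1$, we find for each $y\in Z$ a point $a\in M:=\{d=0\}$ with $L(y-a)=w(y)$.

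Since $M+sW\subset\{d<s\}$ for small $s$, the set $M$ consists of finitely many points $a_1,\dots,a_k$, with $k|W|\le A$. The open sets $\{r_1<L(x-a_i)<r_2\}$ cover $Z$, whose measure is $A(r_2^n-r_1^n)$. Hence $A=k|W|$ and these sets are disjoint. Two translates of a convex body which meet have intersecting boundaries, so the balls $a_i+r_2W$ are disjoint too.

For $r_1<r<r_2$, the open set $\{w<r\}$ contains $M+rW$ and has the same measure. It is therefore contained in $M+r\overline W$. Connectedness gives $k=1$, and the conclusion follows. $\square$

## 5. The level sets of a minimizer

From now on we assume (A). A *shell* is a set
$$A=\{\rho<L(\pm(x-a))<R\}\subset\Omega,\qquad0\le\rho<R,$$
on which $u$ is a radial solution (2.2). It is called positive or negative according to the sign. Thus $u$ increases outwards in a positive shell and inwards in a negative one. The coarea formula shows that, for $J\subset u(A)$,
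$$\int_{A\cap\{u\in J\}}h^p\,dx=\int_Jn|W|\,r^{n-1}h^{p-1}\,dt, \tag{5.1}$$
where $r$ and $h$ on the right are evaluated at the level $t$.

Let $N(t)$ be the number of components of $\{u<t\}\subset\mathbf R^n$. By Lemma 2.1(b), each component contains a zero of $u$. Hence $N$ is non-increasing, and by uniform continuity it is finite for $t>0$. Its set $\mathcal T$ of jump points is locally finite in $(0,\infty)$.

Fix $[\alpha,\beta]\subset(0,\infty)\setminus\mathcal T$ and a component $O$ of $\{u<\beta\}$. Define
$$v=\max(u,\alpha)\ \text{ in }O,\qquad v=\beta\ \text{ outside }O.$$
This is a continuous Sobolev function, constant near infinity. It equals $u$ on $Z=\{\alpha<v<\beta\}$, whose closure is a compact subset of $\Omega$. Since $N$ is constant on $[\alpha,\beta]$, the set $\{v<t\}$ is connected for $\alpha<t\le\beta$.

For $t<v(x)$, let $E_t(x)$ be the component of $\{v>t\}$ containing $x$. Following the monotone decomposition of functions (see [1]), we put
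$$v_x(y)=\sup\{\min_\Gamma v\mid\Gamma\text{ a path from }x\text{ to }y\}.$$
Thus $v_x\le v$, and $\{v_x>t\}=E_t(x)$ for $t<v(x)$. We record three properties.

* The difference $|v_x(y)-v_x(y')|$ is at most the oscillation of $v$ on the segment $[y,y']$. So $v_x$ is a continuous Sobolev function, constant near infinity.
* If $v_x(y)=t<v(y)$, then $v_x\equiv t$ on $E_t(y)$. We call $E_t(y)$ a *branch attached at level $t$*. Distinct branches are disjoint. We have $Dv_x=Dv$ a.e. on $\{v_x=v\}$, and $Dv_x=0$ elsewhere.
* For $\alpha<t\le v(x)$, the set $\{v_x<t\}$ is connected. Indeed, it is the union of $\{v<t\}$ and of branches whose boundaries lie in $\{v<t\}$.

**PROPOSITION 5.1.** *If $v(x_0)>\alpha$, then $\{\alpha<v_{x_0}<v(x_0)\}$ is a shell on which $v_{x_0}=u$. For $\alpha<t<v(x_0)$, the set $E_t(x_0)$ is a negative ball if the shell is negative, and the complement of the closure of a positive ball if it is positive.*

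*Proof.* Fix $[\alpha',\beta']\subset(\alpha,\beta)$, and put $I(x)=(\alpha',\min\{\beta',v(x)\})$. It suffices to prove the assertions for the levels in $I(x_0)$, and then to let $\alpha'\downarrow\alpha$ and $\beta'\uparrow\beta$.

*Step 1: $e$ is a function of the level.* We show that there are functions $\varphi_x$ on $[\alpha,v(x))$, absolutely continuous on compact subintervals, such that
$$\varphi_y=\varphi_x\ \text{ on }[\alpha,t]\quad\text{if }y\in E_t(x), \tag{5.2}$$
$$e=\varphi_x(u)\quad\text{a.e. on }\{v_x=v\in I(x)\}. \tag{5.3}$$

Take $\eta\in C_c^\infty(\alpha,\beta)$ equal to one on $[\alpha',\beta']$, and let $b=\eta(v)e$. By Section 3, $b\in W^{1,(p+2)'}(\mathbf R^n)$, $Dv\in L^{p+2}$, and $Db=\mu Dv$ for a Borel function $\mu$. For $\psi\in C^1_c(\mathbf R)$ and $\zeta\in C_c^\infty(\mathbf R^n)$, we therefore have
$$\int\psi(v)\,Db\wedge D\zeta=\int Db\wedge D(\psi(v)\zeta)=0.$$
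By the coarea formula, for almost every $t\in(\alpha,\beta)$ the measure $\mu\,D1_{\{v>t\}}$ is finite and curl free. It is thus the gradient of some $b_t\in BV_{\rm loc}(\mathbf R^n)$.

This function is constant on each component of $\{v\ne t\}$. We normalize it to vanish on the connected set $\{v<t\}$, which contains a Euclidean ball independent of $t$. With this normalization $t\mapsto b_t$ is measurable with values in $L^1_{\rm loc}$. By the Poincaré inequality it is integrable, since $\int|Db_t|(\mathbf R^n)\,dt=\int|Db|$. Its integral has gradient $Db$ and vanishes on that ball. Hence
$$b(y)=\int_\alpha^{v(y)}b_t(y)\,dt\quad\text{for a.e. }y.$$

For $t<v(x)$ put $\varphi_x(t)=\int_\alpha^tb_s(x)\,ds$. The integrand is the mean of $b_s$ over a fixed small ball around $x$, so it is integrable. Property (5.2) is clear. It implies $\varphi_y=\varphi_x$ on $[\alpha,v_x(y))$, and (5.3) follows.

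By (5.3), $Dv_x=0$ a.e. on the set where $v_x\in I(x)$ and $\varphi_x(v_x)\le0$. Each $E_t(x)$ with $t\in I(x)$ has positive perimeter. The coarea formula therefore shows that $\varphi_x>0$ a.e. in $I(x)$. We write $\chi_x=(p\varphi_x)^{1/p}$, so that $h=\chi_x(u)$ on the set in (5.3).

*Step 2: branches are locally finite.* Let $t\in I(x)$ and suppose that $E=E_t(x)\subset\{v<\beta'\}$. Put $k=\min\{(v_x-t)_+,\varepsilon\}$ and $S=\{t<v_x=v<t+\varepsilon\}$. Equation (2.4) and the Sobolev inequality give
$$\int_Sh^p=\int k\le\varepsilon|E|,\qquad\varepsilon|E_{t+\varepsilon}(x)|^{1-1/n}\le C\int_Sh.$$
Using (5.3) and letting $\varepsilon\to0$, we obtain
$$\chi_x(t)^{p-1}\le C|E|^{1/n}. \tag{5.4}$$

Now let $J\subset I(x_0)$ be a compact interval on which $\chi_{x_0}>0$. Let $E_t(x)$ be a branch of $v_{x_0}$ attached at $t\in J$. By (5.2) and continuity, $\chi_x(t)=\chi_{x_0}(t)$. Either (5.4) applies, or the branch contains a point where $v=\beta'$. In the latter case it contains a Euclidean ball of fixed radius lying in $Z$. In both cases it occupies a fixed amount of the volume of $Z$. So only finitely many branches are attached at levels in $J$.

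*Step 3: intervals without branches give shells.* Suppose moreover that no branch is attached in $J$. On $\{v_{x_0}\in J\}$ we then have $v_{x_0}=u$ and $h=\chi(u)$, where $\chi=\chi_{x_0}$. Put
$$w=\int_\alpha^{v_{x_0}}\frac{1_J(s)}{\chi(s)}\,ds,\qquad z=h^{1-p}\sigma.$$
In the set $\{v_{x_0}\in\operatorname{int}J\}$ we have $\widehat H(Dw)=L(z)=z\cdot Dw=1$. There $\sigma$ is bounded and $h^{1-p}\in W^{1,1}_{\rm loc}$. Also $u$ is locally Lipschitz with gradient bounded away from zero, so the chain rule applies to $\chi(u)$. Hence $\operatorname{div}z$ is a locally integrable function $\kappa(w)$, and, regarding $h$ as a function of $w$,
$$\frac{d}{dw}h^{p-1}+\kappa\,h^{p-1}=-1. \tag{5.5}$$

The value of $v_{x_0}$ near infinity is not in $J$. If it lies above $J$, we apply Proposition 4.1 to $w$ and $z$. If it lies below, we apply it to $-w(-x)$ and $z(-x)$. The connectedness hypothesis holds in both cases. We find that $\pm w=L(\pm(x-a))$ up to a constant, and that $\kappa=\pm(n-1)/r$. Integrating (5.5) gives (2.2). So $\{v_{x_0}\in\operatorname{int}J\}$ is a shell, and the sets $E_t(x_0)$ have the stated form. By exhaustion, the same holds for any open interval in $I(x_0)$ on which $\chi>0$ and no branch is attached.

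*Step 4: there are no branches where $\chi>0$.* Suppose that $\chi(t)>0$, and that the branches attached at $t\in I(x_0)$ are $E_t(x_1),\dots,E_t(x_k)$, with $k\ge1$. Then $\chi_{x_i}(t)=\chi(t)$ for all $i$. By Steps 2 and 3, for small $\varepsilon$ the sets
$$\{t-\varepsilon<v_{x_0}<t\}\qquad\text{and}\qquad\{t<v_{x_i}<t+\varepsilon\}\quad(0\le i\le k)$$
are shells. Let $r$ and $r_0,\dots,r_k$ be their radii at the level $t$. These are positive, because each of the corresponding surfaces has interior points on both sides.

The set $\{v_{x_0}\ge t\}$ is the disjoint union of the $E_t(x_i)$, $0\le i\le k$, and of $\{v_{x_0}=v=t\}$. The last set is null, since on it $Du=0$ a.e. while $h=\chi(t)$ a.e. Test (2.4) with
$$\min\{(v_{x_0}-t+\varepsilon)_+,\varepsilon\}-\sum_{i=0}^k\min\{(v_{x_i}-t)_+,\varepsilon\}.$$
This function has compact support in $\Omega$, and its integral is $o(\varepsilon)$. By (5.1) we obtain
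$$r^{n-1}=r_0^{n-1}+\dots+r_k^{n-1}.$$
In particular $r_i<r$ for all $i$.

If $\{v_{x_0}\ge t\}$ is bounded, comparing volumes gives $r^n=\sum r_i^n<r\sum r_i^{n-1}=r^n$, which is absurd. If it is unbounded, some $E_t(x_i)$ is unbounded. Comparing complements gives $r_i\ge r$, again a contradiction.

*Step 5.* Each component of $\{\chi>0\}\cap I(x_0)$ now corresponds to a shell. In a shell, $r^{n-1}h^{p-1}=|r^n-c|/n$ increases as $u$ decreases, and $r$ is bounded. Thus $\chi$ cannot tend to zero at the lower end of a component, and that end must be $\alpha'$. Since $\{\chi>0\}$ is dense in $I(x_0)$, it is all of $I(x_0)$. $\square$

*Proof of Theorem 2.2.* Fix $x_0\in\Omega$ and a component $C$ of $\mathbf R^n\setminus\Omega$. Take $t_j\downarrow0$ with $t_j\notin\mathcal T$ and $t_j<u(x_0)$. Apply Proposition 5.1 with $\alpha<t_j<\beta<u(x_0)$ and with $O\supset C$. The set $D_j=\mathbf R^n\setminus E_{t_j}(x_0)$ is a closed positive ball or the complement of a negative ball, and $\partial D_j\subset\Omega$.

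The set $D_j$ contains $C$. It is disjoint from the component of $\{u>t_j\}$ containing $x_0$, and these components exhaust $\Omega$. Along a subsequence, the type of $D_j$ is fixed and the centres and radii converge. The limit set is a point, a closed positive ball, or the complement of a negative ball. It is connected, contains $C$ and is disjoint from $\Omega$, so it equals $C$. This proves the first assertion. The second follows from it and from the sufficiency shown in Section 2. $\square$

## 6. Domains with finitely many holes

We now prove necessity in Theorem 2.3. Since $N\le m+1$, the set $\mathcal T$ is finite.

A level surface of a shell is a component of a level set of $u$. Two shells which meet therefore share a level surface. They have the same sign, centre and constant $c$, and their union is a shell. So every shell lies in a maximal one, and the maximal shells are disjoint.

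The *top* and *bottom* of a shell are its boundary components on which $u$ is largest and smallest. A *cap* is a negative shell with inner radius zero. In a cap, testing (2.4) with the restriction of $(u-t)_+$ and using (5.1), we see that $c=0$.

**LEMMA 6.1.** (a) *There are finitely many maximal shells, and their closures cover $\Omega$. Each has its bottom at a level in $\mathcal T\cup\{0\}$.*

(b) *Let $\Gamma\subset\Omega$ be the top or bottom of a maximal shell, of positive radius, and suppose that the limit of $h$ on $\Gamma$ is positive. Then $\mathcal H^{n-1}$-almost every point of $\Gamma$ lies on the boundary of exactly one other maximal shell. It lies on the top of one of the two shells and on the bottom of the other, and the two limits of $h$ agree.*

*Proof.* Suppose that $u(x)\notin\mathcal T\cup\{0\}$, and that $u>u(x)$ on a segment $(x,x_0]$. Choose $[\alpha,\beta]$ disjoint from $\mathcal T$ with $\alpha<u(x)<\beta$, and $O\ni x$. Shortening the segment, we have $v_{x_0}(x)=u(x)<v(x_0)$. By Proposition 5.1, $x$ lies in a shell reaching down to the level $\alpha$. This applies to almost every point of $\{Du\ne0\}$, and to every point of a shell at such a level. So the maximal shells cover $\{Du\ne0\}$ up to a null set, and their bottom levels lie in $\mathcal T\cup\{0\}$.

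Next, a maximal shell $A$ which is not a cap has its top level $t$ in $\mathcal T$. Otherwise choose $[\alpha,\beta]$ around $t$, disjoint from $\mathcal T$, and $O\supset A$. Let $D$ be the open side of the top of $A$ towards which $u$ increases. By Proposition 5.1, for $s<t$ close to $t$, the set $D$ lies in a component of $\{v>s\}$ bounded by a level surface of $A$. Thus $v\ge t$ on $D$. As $u$ is not constant on $D$, there is $x_1\in D$ with $v(x_1)>t$. The shell $\{\alpha<v_{x_1}<v(x_1)\}$ then meets $A$ and passes the level $t$, contrary to maximality.

By uniform continuity, each maximal shell other than a cap thus contains a Euclidean ball of fixed radius. So there are finitely many of them.

For a maximal shell $A$ and a level $t$ in the closure of $u(A)$, let $m_A(t)$ be the measure $h^{p-1}\widehat H(\nu)\,\mathcal H^{n-1}$ on the corresponding level surface. Here $\nu$ is the unit normal in the direction of increasing $u$. For a cap, the mass of $m_A(t)$ is at most $|A|$.

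Fix $t>0$, test (2.4) with $\zeta\,(1-|u-t|/\varepsilon)_+$, where $\zeta\in C_c^\infty(\mathbf R^n)$, and let $\varepsilon\to0$. By the coarea formula in each shell and dominated convergence,
$$\sum_{A\text{ with top at }t}m_A(t)-\sum_{A\text{ with bottom at }t}m_A(t)=1_{\{u=t\}}\,dx.$$
The left side is singular, so both sides vanish. A shell has density $1/2$ at $\mathcal H^{n-1}$-almost every point of its boundary. Hence almost every such point is shared by at most two maximal shells, which lie on opposite sides of a common tangent plane. Assertion (b) follows.

A maximal cap has its bottom at a positive level, since $\Omega$ is connected and has a hole. If its radius is $R$, then $h^{p-1}=R/n$ on the bottom. By (b), this is the value of $h^{p-1}$ on the top of a maximal shell which is not a cap. So only finitely many radii occur, and there are finitely many caps.

Finally, the part of $\Omega$ outside the closures of the maximal shells is open, and $Du=0$ a.e. there. It is empty by Lemma 2.1(b). $\square$

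For a shell $A$, let $B(A)$ be the ball bounded by its outer surface.

**LEMMA 6.2.** *Let $A$ be a maximal shell whose inner surface has radius $\rho>0$, lies in $\Omega$, and bounds the ball $B$. Then $A$ is negative with $c=\rho^n$. Moreover, $B$ is tiled by balls $B(A_1),\dots,B(A_k)$, where each $A_i$ is a positive maximal shell with outer radius $r_i$ and with $c=r_i^n$. The function $u$ has the same value on $\partial B$ and on all the $\partial B(A_i)$.*

*Proof.* Consider the maximal shells $A'\subset B$. Since they are disjoint and connected, the balls $B(A')$ are pairwise nested or disjoint. Their closures cover $B\cap\Omega$ by Lemma 6.1(a). They also cover each hole in $B$, since the surfaces $\partial D_j$ from the proof of Theorem 2.2 lie in shells and converge to the boundary of the hole. Hence the maximal ones among these balls, say $B_i=B(A_i)$, $1\le i\le k$, tile $B$.

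Call two of the shells $A,A_1,\dots,A_k$ adjacent if the corresponding surfaces $\partial B,\partial B_1,\dots,\partial B_k$ meet in positive $\mathcal H^{n-1}$ measure. The adjacency graph is connected, for otherwise a union of tiles would have zero perimeter. So $u$ has the same value on all these surfaces. By Lemma 6.1(b), $h$ also has the same limit $h_0$ on all of them.

Suppose that $h_0>0$. By Lemma 6.1(b), a shell $A_i$ adjacent to $A$ has the same sign as $A$, whereas adjacent shells $A_i,A_j$ have opposite signs. If $k=1$, then $A_1$ continues $A$, contrary to maximality. If $k\ge2$, the tiles adjacent to $A$ are smaller positive homothets of $B$, and their closures cover $\partial B$. Since $W$ is not a triangle, Lemma A shows that two of them are adjacent to each other. This is a contradiction.

Thus $h_0=0$. By (2.2), $h$ can vanish only on the inner surface of a negative shell or on the outer surface of a positive one. There the $n$-th power of the radius equals $c$. $\square$

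*Proof of Theorem 2.3.* Apply the proof of Theorem 2.2 to the unbounded component of the complement. It yields a negative shell containing a positive level below all the elements of $\mathcal T$. By Lemma 6.1(a), the maximal shell
$$A_0=\{r<L(a-x)<R\}$$
containing it has its bottom at level zero. Since $\Omega$ is connected, $\Omega\subset a-RW$. Since $\Omega$ has a hole, $r>0$.

By Lemma 6.2, $A_0$ has $c=r^n$, and $a-rW$ is tiled by the outer balls of positive maximal shells
$$A_i=\{\rho_i<L(x-a_i)<r_i\}$$
with $c=r_i^n$. The inner boundary of $A_i$ is not in $\Omega$. For $\rho_i>0$ this follows from Lemma 6.2, since $A_i$ is positive. For $\rho_i=0$ it follows from Lemma 2.1(b).

So $u=0$ there, and by connectedness $a_i+\rho_i\overline W$ is disjoint from $\Omega$. Everywhere else in $a-RW$ we have $u>0$. Thus $\Omega$ has the stated form and the number of tiles is $m$. The equality of the values of $u$ on the interfaces is (2.5). $\square$

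## Appendix

We need the following elementary fact, for which we claim no novelty. See [13] for related characterizations of polytopes by tilings with similar pieces.

**LEMMA A.** *Let $C\subset\mathbf R^n$, $n\ge2$, be a compact convex body which is not a triangle. Let $C_i=c_i+\lambda_i(C-c_i)$, $0<\lambda_i<1$, be finitely many subsets of $C$ with disjoint interiors which cover $\partial C$. Then $C$ is a parallelotope, and two of the $C_i$ meet in a set of positive $\mathcal H^{n-1}$ measure.*

*Proof.* Iterating the homothety shows that $c_i\in C$. An extreme point of $C$ lying in $C_i$ must be $c_i$, so $C$ is a polytope.

Let $E=[v,v']$ be an edge, and let $T_v$, $T_{v'}$, $T_E$ be the tangent cones of $C$ at $v$, $v'$ and $E$. If $C_i$ meets $E$, then $c_i\in E$ and $C_i\cap E=c_i+\lambda_i(E-c_i)$. These segments cover $E$ and do not overlap. At the common endpoint of two consecutive segments exactly two of the $C_i$ meet, with tangent cones $T_v$ and $T_{v'}$. So $T_v$ and $T_{v'}$ have disjoint interiors and cover $\partial T_E$.

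If $n=2$, any two consecutive angles of $C$ have sum at most $\pi$. Summing over the edges, we see that $C$ is a parallelogram, and the two tiles above share a segment.

If $n\ge3$, take a linear function $\ell\neq0$ with $\ell\ge0$ on $T_v$ and $\ell\le0$ on $T_{v'}$. Since
$$T_E=T_v+\mathbf R(v'-v)=T_{v'}+\mathbf R(v'-v),$$
we have $\ell(v'-v)\ne0$. The cone $T_E$ is invariant in the direction $v'-v$ and is the convex hull of its boundary. Hence
$$T_v=T_E\cap\{\ell\ge0\},\qquad T_{v'}=T_E\cap\{\ell\le0\}.$$
So the two tiles share a piece of a hyperplane. Moreover, exactly one facet contains $v$ but not $E$, and it is parallel to the one which contains $v'$ but not $E$.

Every facet at $v$ omits some edge at $v$, and that edge lies in all the other facets at $v$. The normals of the facets at $v$ are therefore linearly independent. Adjacent vertices have the same $n$ normals up to sign, and the edge graph is connected. Thus $C$ is a parallelotope. $\square$

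## References

1. S. Bianchini and D. Tonon, A decomposition theorem for BV functions. *Commun. Pure Appl. Anal.* **10** (2011), 1549–1566.
2. X. Cabré, X. Ros-Oton and J. Serra, Sharp isoperimetric inequalities via the ABP method. *J. Eur. Math. Soc.* **18** (2016), 2971–2998.
3. P. Cardaliaguet, B. Dacorogna, W. Gangbo and N. Georgy, Geometric restrictions for the existence of viscosity solutions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **16** (1999), 189–220.
4. J. Casado-Díaz, Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems. *SIAM J. Control Optim.* **53** (2015), 2319–2349.
5. J. Casado-Díaz, C. Conca and D. Vásquez-Varas, The maximization of the $p$-Laplacian energy for a two-phase material. arXiv:2101.03435.
6. A. Cellina, Minimizing a functional depending on $\nabla u$ and on $u$. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **14** (1997), 339–352.
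7. A. Cianchi and P. Salani, Overdetermined anisotropic elliptic problems. *Math. Ann.* **345** (2009), 859–881.
8. G. Crasta and A. Malusa, Geometric constraints on the domain for a class of minimum problems. *ESAIM Control Optim. Calc. Var.* **9** (2003), 125–133.
9. B. Dacorogna, *Direct methods in the calculus of variations* (second edition). Springer, New York, 2008.
10. M. G. Delgadino, F. Maggi, C. Mihaila and R. Neumayer, Bubbling with $L^2$-almost constant mean curvature and an Alexandrov-type theorem for crystals. *Arch. Ration. Mech. Anal.* **230** (2018), 1131–1177.
11. R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* **98** (1989), 511–547.
12. A. Figalli and Y. R.-Y. Zhang, An anisotropic Serrin's problem in general domains. arXiv:2603.06119.
13. K. Adiprasito, Characterization of polytopes via tilings with similar pieces. arXiv:1011.4651.
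14. E. Giusti, *Direct methods in the calculus of variations*. World Scientific, River Edge, NJ, 2003.
15. H. Ishii and P. Loreti, Relaxation in an $L^\infty$-optimization problem. *Proc. Roy. Soc. Edinburgh Sect. A* **133** (2003), 599–615.
16. S. Montiel and A. Ros, Compact hypersurfaces: the Alexandrov theorem for higher order mean curvatures. *Differential geometry*, pp. 279–296, Longman, Harlow, 1991.
17. F. Murat and L. Tartar, Calcul des variations et homogénéisation. *Les méthodes de l'homogénéisation: théorie et applications en physique*, pp. 319–369, Eyrolles, Paris, 1985.
18. E. Paolini and E. Stepanov, Structure of metric cycles and normal one-dimensional currents. *J. Funct. Anal.* **264** (2013), 1269–1295.
19. S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. *St. Petersburg Math. J.* **5** (1994), 841–867.
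20. G. Wang and C. Xia, A characterization of the Wulff shape by an overdetermined anisotropic PDE. *Arch. Ration. Mech. Anal.* **199** (2011), 99–115.
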